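# Critical Directions and the Clarke Subdifferential of a Difference of Two Convex Functions

Claude

*Autonomous unpublished manuscript*

Let $f=f_1-f_2$, where $f_1,f_2$ are continuous convex functions on a Banach space with subdifferentials $A,B$ at a point. We prove that the Clarke and Michel–Penot subdifferentials of $f$ coincide there if $f$ is semiregular along certain critical directions, which depend only on $A$ and $B$. No critical unit direction can be left out. We also characterize the pairs $A,B$ that force coincidence without any regularity. In separable spaces we find all sets that occur as the Clarke subdifferential of $f$ for given $A,B$. If the separable space has infinite dimension, these are exactly the weak\* compact convex sets between the Demyanov difference of $A,B$ and the algebraic difference $A-B$.

*Keywords:* Difference of convex functions, semiregular function, Clarke subdifferential, Michel–Penot subdifferential, Demyanov difference

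*Mathematics Subject Classification:* Primary 49J52; Secondary 26B25, 46G05, 52A41

## 1. Introduction

To apply the stationarity condition $0\in\partial_C^+f(x_0)$ to a difference $f=f_1-f_2$ of continuous convex functions, one needs the Clarke subdifferential $\partial_C^+f(x_0)$. What is usually available is the pair $A=\partial f_1(x_0)$, $B=\partial f_2(x_0)$. This pair determines the Michel–Penot subdifferential [8], which is the Demyanov difference $\Delta$ of $A$ and $B$, and
$$\Delta\subset\partial_C^+f(x_0)\subset A-B. \tag{1}$$
E. S. Polovinkin [9, Theorems 5.2 and 5.3] proved that the first inclusion is an equality when both $f_1$ and $f_2$, or $f$ itself, are *semiregular* at $x_0$. An example of G. M. Ivanov in [9] shows that it can be strict otherwise.

We prove that, in any Banach space, semiregularity is needed only along the *critical* directions of the pair $A,B$ (Theorem 3.5). None of the critical unit directions can be omitted, and coincidence holds for all $f_1,f_2$ with the given subdifferentials exactly when there are no critical directions (Theorem 6.2).

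The main result, Theorem 6.1, lists all possible sets $\partial_C^+f(x_0)$ in a separable space. It does so both without regularity assumptions and when semiregularity may fail only in a given compact set $Z$ of unit directions. Its necessity part needs no separability, and for $Z=\varnothing$ it gives Theorem 5.2 of [9].

The closest earlier results belong to quasidifferential calculus in $\mathbb R^n$; see V. F. Demyanov [4], A. M. Rubinov and I. S. Akhundov [11], and [5, 6]. For suitable classes of functions they bound the Clarke subdifferential below by $\Delta$ and above by the convex hull of the differences of faces of $A$ and $B$ with a common normal. They also give sufficient conditions for exact formulas. We claim no novelty for these bounds or for the sufficient conditions that follow from them. Our contribution is the localization of semiregularity and, above all, the converse constructions. Example 7.1 shows that some convex sets between the two known bounds never occur.

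For convex piecewise affine functions, L. Tian and A. M.-C. So [13] characterized equality in the second inclusion of (1). Lipschitz functions with prescribed Clarke subdifferentials are constructed, for instance, in [3], where no convex components are prescribed.

## 2. Epiderivatives, subdifferentials and support faces

Let $X\ne\{0\}$ be a real Banach space with unit sphere $S$, and let $\mathcal K$ be the family of nonempty weak\* compact convex subsets of $X^*$. We write $\overline{\mathrm{co}}$ for the weak\* closed convex hull, $\operatorname{ext}$ for the set of extreme points, and $f'(x,u)$ for the one-sided directional derivative. For $A,B\in\mathcal K$ and $d\in X$ put
$$s_A(d)=\max_{p\in A}\langle p,d\rangle,\qquad A(d)=\{p\in A\mid\langle p,d\rangle=s_A(d)\},$$
and $A-B=\{a-b\mid a\in A,\ b\in B\}$. Thus $A(0)=A$ and $s_A'(d,u)=s_{A(d)}(u)$.

For a function $f$ that is Lipschitz near $x$ we use the epiderivatives of [9]:
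$$
\begin{aligned}
D_L^+f(x)(u)&=\limsup_{\lambda\downarrow0}\lambda^{-1}\big(f(x+\lambda u)-f(x)\big),\\
D_C^+f(x)(u)&=\limsup_{\lambda\downarrow0,\ y\to x}\lambda^{-1}\big(f(y+\lambda u)-f(y)\big),\\
D_{MP}^+f(x)(u)&=\sup_{w\in X}\limsup_{\lambda\downarrow0}\lambda^{-1}\big(f(x+\lambda w+\lambda u)-f(x+\lambda w)\big),\\
D_{AL}^+f(x)(u)&=\sup_{w\in X}\big(D_L^+f(x)(u+w)-D_L^+f(x)(w)\big).
\end{aligned}
$$
For $M\in\{C,MP,AL\}$, the subdifferential $\partial_M^+f(x)$ consists of the $p\in X^*$ with $\langle p,\cdot\rangle\le D_M^+f(x)(\cdot)$.

The following facts are in [2, Chapter 2].

- The set $\partial_C^+f(x)$ belongs to $\mathcal K$ and has support function $D_C^+f(x)(\cdot)$. For continuous convex $f$ it equals $\partial f(x)$.
- One has $\partial_C^+(f\pm g)(x)\subset\partial_C^+f(x)\pm\partial_C^+g(x)$.
- The function $x\mapsto D_C^+f(x)(u)$ is upper semicontinuous. If $x_k\to x$ and $p_k\in\partial_C^+f(x_k)$, then $(p_k)$ is bounded and its weak\* cluster points lie in $\partial_C^+f(x)$.

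**Lemma 2.1.** *If $f$ is Lipschitz near $x_0$, then for every $u\in X$*
$$D_C^+f(x_0)(u)=\limsup_{x\to x_0,\ x\ne x_0}D_L^+f(x)(u)=\limsup_{x\to x_0,\ x\ne x_0}D_C^+f(x)(u).$$

**Proof.** We may assume $u\ne0$. The quotient $\lambda^{-1}(f(x+\lambda u)-f(x))$ is the mean value of $D_L^+f(x+tu)(u)$ over $0<t<\lambda$, and $x+tu=x_0$ for at most one $t$. So the first expression does not exceed the second. The second does not exceed the third, and the third does not exceed the first by upper semicontinuity. □

**Proposition 2.2** ([9, Proposition 3.4, Lemma 4.1, Theorem 4.3]). *Let $f$ be Lipschitz near $x_0$ and directionally differentiable at $x_0$. Put $h=f'(x_0,\cdot)$ and $\Delta=\partial_C^+h(0)$. Then for all $u\in X$*
$$D_{MP}^+f(x_0)(u)=D_{AL}^+f(x_0)(u)=s_\Delta(u)=\sup_{w\in X}\big(h(u+w)-h(w)\big)\le D_C^+f(x_0)(u).$$

In particular,
$$h(x+\lambda u)-h(x)\le\lambda s_\Delta(u)\qquad(x,u\in X,\ \lambda>0). \tag{2}$$

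**Definition 2.3.** Let $A,B\in\mathcal K$. An *$(A,B)$-pair at $x_0$* consists of two continuous convex functions $f_1,f_2$ on a ball about $x_0$ with $\partial f_1(x_0)=A$ and $\partial f_2(x_0)=B$.

For such a pair we always write $f=f_1-f_2$. Then $h=s_A-s_B$, and $\Delta=\Delta(A,B)$ is the *Demyanov difference* of $A$ and $B$. The inclusions (1) follow from the facts above.

## 3. Semiregularity along a direction

**Definition 3.1.** Let $x_k\to x_0$ with $x_k\ne x_0$. The sequence *has direction* $d\in S$ if the vectors $(x_k-x_0)/\|x_k-x_0\|$ converge to $d$ in norm. It *has direction* $0$ if these vectors have no norm convergent subsequence. The set of all directions is
$$\Sigma=S\ \text{ if }\dim X<\infty,\qquad \Sigma=S\cup\{0\}\ \text{ if }\dim X=\infty.$$

Every such sequence has a subsequence with a direction, and a direction is inherited by subsequences.

**Definition 3.2.** Let $f$ be as in Proposition 2.2, with remainder
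$$\varphi(x)=f(x)-f(x_0)-f'(x_0,x-x_0).$$
We call $f$ *semiregular at $x_0$ along $d\in\Sigma$* if $D_C^+\varphi(x_k)(u)\to0$ for every $u\in X$ and every sequence $(x_k)$ of direction $d$.

Since $D_C^+\varphi(x)(u)\ge-D_C^+\varphi(x)(-u)$, it suffices that the upper limits be nonpositive for all $u$. Hence a difference of two functions semiregular along $d$ is semiregular along $d$.

Semiregularity in the sense of [9] means $\partial_C^+\varphi(x_0)=\{0\}$. By Lemma 2.1, it is equivalent to semiregularity along every $d\in\Sigma$.

**Lemma 3.3.** *Let $f$ be as in Proposition 2.2, and suppose that $D_C^+f(x_0)(u)>s_\Delta(u)$. Then $f$ fails to be semiregular along some $d\in\Sigma$. If $f$ is the difference of an $(A,B)$-pair, then $d$ can be chosen so that there is also a point*
$$c\in\partial_C^+f(x_0)\cap\big(A(d)-B(d)\big)\quad\text{with}\quad\langle c,u\rangle=D_C^+f(x_0)(u).$$

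**Proof.** By Lemma 2.1 there is a sequence $(x_k)$, of some direction $d$, with $D_C^+f(x_k)(u)\to D_C^+f(x_0)(u)$. By (2),
$$D_C^+f(x_k)(u)\le s_\Delta(u)+D_C^+\varphi(x_k)(u).$$
So $f$ is not semiregular along $d$.

Now let $f=f_1-f_2$. Choose $c_k\in\partial_C^+f(x_k)$ with $\langle c_k,u\rangle=D_C^+f(x_k)(u)$, and write $c_k=a_k-b_k$ with $a_k\in\partial f_1(x_k)$, $b_k\in\partial f_2(x_k)$. Let $(a,b)$ be a weak\* cluster point of $(a_k,b_k)$, and put $c=a-b$. Then $a\in A$, $b\in B$, $c\in\partial_C^+f(x_0)$, and $\langle c,u\rangle=D_C^+f(x_0)(u)$. This completes the proof if $d=0$.

For $d\in S$ we use the classical argument behind [10, Theorem 24.6]. By convexity,
$$\langle a_k,x_k-x_0\rangle\ge f_1(x_k)-f_1(x_0)\ge s_A(x_k-x_0).$$
Divide by $\|x_k-x_0\|$. Since $(a_k)$ is bounded, we obtain $\langle a,d\rangle\ge s_A(d)$. Thus $a\in A(d)$, and likewise $b\in B(d)$. □

The first assertion of the lemma contains Theorem 5.3 of [9].

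**Definition 3.4.** Let $A,B\in\mathcal K$. A direction $d\in\Sigma$ is *critical for $u\in X$* if
$$s_{A(d)}(u)+s_{B(d)}(-u)>s_\Delta(u).$$
It is *critical* if this holds for some $u$, that is, if $A(d)-B(d)\not\subset\Delta$.

**Theorem 3.5.** *Let $(f_1,f_2)$ be an $(A,B)$-pair at $x_0$, and let $u\in X$. If $f=f_1-f_2$ is semiregular along every direction critical for $u$, then*
$$D_M^+f(x_0)(u)=\sup_{w\in X}\big(f'(x_0,u+w)-f'(x_0,w)\big),\qquad M\in\{C,MP,AL\}.$$
*In particular, if $f$ is semiregular along every critical direction, then all three subdifferentials equal $\Delta$.*

**Proof.** Otherwise $D_C^+f(x_0)(u)>s_\Delta(u)$ by Proposition 2.2. The direction supplied by Lemma 3.3 is then critical for $u$, and $f$ is not semiregular along it. □

A direction $d$ is not critical for $u$ if $\langle\cdot,u\rangle$ is constant on $B(d)$ or on $A(d)$. Indeed, the left-hand side in Definition 3.4 then equals $h'(d,u)$ or $-h'(d,-u)$, respectively, and both are at most $s_\Delta(u)$ by (2). So Theorem 3.5 contains the coincidence assertions of both Theorem 4.2 and Theorem 5.2 of [9].

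## 4. Differences with a prescribed Clarke subdifferential

Fix $A,B\in\mathcal K$. Write $s_1=s_A$, $s_2=s_B$ and $h=s_1-s_2$, and let $L\ge1$ bound the norms of the elements of $A\cup B$.

We first flatten both support functions near a point $d$. They need not be flattened in the same region, and this could create unwanted subgradients of the difference. A logarithmic cut-off, a standard device in analysis, makes the error small.

**Lemma 4.1.** *Let $d\in S$, $c\in A(d)-B(d)$ and $0<\varepsilon<1$. There are $3L$-Lipschitz functions $\psi_1,\psi_2:X\to[0,\varepsilon^2]$, vanishing for $\|x-d\|\ge\varepsilon$, such that:*

*(a) the functions $s_i+\varepsilon\|\cdot-d\|+\psi_i$ are convex;*

*(b) the function $H=h+\psi_1-\psi_2$ equals $\langle c,\cdot\rangle$ near $d$;*

*(c) $H'(x,u)\le\max\{s_\Delta(u),\langle c,u\rangle\}+3L\varepsilon\|u\|$ for all $x,u\in X$.*

**Proof.** Write $c=a_1-a_2$ with $a_1\in A(d)$ and $a_2\in B(d)$. Put
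$$v_i(x)=s_i(x)-\langle a_i,x\rangle+\varepsilon\|x-d\|.$$
These functions are convex and $3L$-Lipschitz. Since $s_i-\langle a_i,\cdot\rangle$ is nonnegative and vanishes at $d$,
$$\varepsilon\|x-d\|\le v_i(x)\le3L\|x-d\|. \tag{3}$$

Let $\kappa=\ln(3L/\varepsilon)$. Define $\omega(0)=0$ and
$$\omega(r)=\max\Big\{0,\ \min\Big\{1,\ 1+\frac{\varepsilon}{\kappa}\ln\frac r{\varepsilon^2}\Big\}\Big\}\qquad(r>0).$$
This function is continuous and nondecreasing, vanishes near $0$, and equals $1$ for $r\ge\varepsilon^2$. By (3), $|\ln v_1(x)-\ln v_2(x)|\le\kappa$ for $x\ne d$. Hence
$$|\omega(v_1(x))-\omega(v_2(x))|\le\varepsilon\qquad(x\in X). \tag{4}$$

Set
$$\chi(r)=\int_r^\infty(1-\omega(t))\,dt,\qquad\theta(r)=r+\chi(r),\qquad\psi_i=\chi\circ v_i.$$
The function $\chi$ is $1$-Lipschitz, takes values in $[0,\varepsilon^2]$, and vanishes for $r\ge\varepsilon^2$. Together with (3), this gives the stated bounds and support property of $\psi_i$.

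Since $\theta'=\omega$, the function $\theta$ is convex, nondecreasing, and constant near $0$. Assertions (a) and (b) therefore follow from the identities
$$s_i+\varepsilon\|\cdot-d\|+\psi_i=\langle a_i,\cdot\rangle+\theta\circ v_i,\qquad H=\langle c,\cdot\rangle+\theta\circ v_1-\theta\circ v_2.$$

Finally, let $\mu_i=\omega(v_i(x))\in[0,1]$. As $v_1-v_2=h-\langle c,\cdot\rangle$, we have
$$
\begin{aligned}
H'(x,u)&=\langle c,u\rangle+\mu_1v_1'(x,u)-\mu_2v_2'(x,u)\\
&=(1-\mu_1)\langle c,u\rangle+\mu_1h'(x,u)+(\mu_1-\mu_2)v_2'(x,u).
\end{aligned}
$$
Now (c) follows from (2) and (4). □

From now on $t_k=4^{-k}$ for $k\ge1$.

**Proposition 4.2.** *Let $Z\subset S$ be compact, and let $d_k\in Z$ and $c_k\in A(d_k)-B(d_k)$ for $k\ge1$. There is an $(A,B)$-pair at $0$, consisting of Lipschitz convex functions on $X$, such that:*

*(a) $f=f_1-f_2$ equals $\langle c_k,\cdot\rangle$ near $t_kd_k$;*

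*(b) both $f_1$ and $f_2$ are semiregular at $0$ along every $d\in\Sigma\setminus Z$;*

*(c) for all $u\in X$,*
$$D_C^+f(0)(u)=\max\Big\{s_\Delta(u),\ \limsup_{k\to\infty}\langle c_k,u\rangle\Big\}. \tag{5}$$

**Proof.** Put $\varepsilon_k=2^{-k-2}$ and $z_k=t_kd_k$, and consider the balls
$$U_k=\{x\mid\|x-z_k\|\le\varepsilon_kt_k\}\subset V_k=\{x\mid\|x-z_k\|<t_k/4\}.$$
The balls $V_k$ are pairwise disjoint, and the set $\{0\}\cup\bigcup_kU_k$ is closed.

Apply Lemma 4.1 to $d_k,c_k,\varepsilon_k$, and let $\psi_{ik}(x)=t_k\psi_i(x/t_k)$ be the rescaled functions. Then $\psi_{ik}$ vanishes outside $U_k$, satisfies $0\le\psi_{ik}\le\varepsilon_k^2t_k$, and
$$s_i+\varepsilon_k\|\cdot-z_k\|+\psi_{ik}\quad\text{is convex}. \tag{6}$$
The sum $\sum_k\psi_{ik}=\sup_k\psi_{ik}$ is $3L$-Lipschitz and is $o(\|x\|)$ at $0$.

Choose $p_k\in X^*$ with $\|p_k\|=\langle p_k,d_k\rangle=1$, and put
$$q_k(x)=\max\{0,\ \|x-z_k\|+4\langle p_k,x\rangle-3t_k\},\qquad q=\sum_k\varepsilon_kq_k.$$
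Each $q_k$ is convex and $5$-Lipschitz, and vanishes for $\|x\|\le2t_k/5$. On $V_k$ it is the sum of $\|\cdot-z_k\|$ and an affine function. So $q$ is convex and Lipschitz, $q(0)=0$, and the Lipschitz constant of $q$ on the ball $\{\|x\|<r\}$ tends to $0$ with $r$.

Define
$$f_i=s_i+q+\sum_k\psi_{ik}.$$
Consider the function obtained by keeping only the terms $k\le N$ of the last sum. It is convex on each $V_k$ with $k\le N$, by (6). Outside the closed set $\bigcup_{k\le N}U_k$ it equals $s_i+q$. It is thus locally convex, and hence convex. Letting $N\to\infty$ shows that $f_i$ is convex. Since $f_i(x)=s_i(x)+o(\|x\|)$, we have constructed an $(A,B)$-pair.

On $V_k$ we have $f(x)=t_kH_k(x/t_k)$, where $H_k$ is the corresponding function of Lemma 4.1. This gives (a), and also
$$f'(x,u)\le\max\{s_\Delta(u),\langle c_k,u\rangle\}+3L\varepsilon_k\|u\|\qquad(x\in V_k).$$
Near every other nonzero point $x$ we have $f=h$, so $f'(x,u)\le s_\Delta(u)$. Lemma 2.1 now gives the inequality $\le$ in (5). The reverse inequality follows from (a) and Proposition 2.2.

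For (b), let $x_j\to0$ have direction $d\notin Z$. If $x_j\in U_k$, then
$$\big\|x_j/\|x_j\|-d_k\big\|\le2\varepsilon_k.$$
So if infinitely many $x_j$ belonged to $\bigcup_kU_k$, compactness of $Z$ would give a subsequence with direction in $Z$, which is impossible. Hence, for large $j$, the remainder $f_i-s_i$ equals $q$ near $x_j$. Since $D_C^+q(x_j)(u)\to0$, assertion (b) follows. □

## 5. The case of infinite dimension

In $Y=X\times\mathbb R$, normed by $\|x\|+|t|$, the direction $(0,1)$ exposes the whole set $A\times\{0\}$. We show that an infinite-dimensional space can imitate this additional direction.

We use the Josefson–Nissenzweig theorem [7, Chapter XII]: if $\dim X=\infty$, then $X^*$ contains a weak\* null sequence of unit vectors. Its use to construct convex functions like $Q$ below is due to J. M. Borwein and M. Fabian [1]. The function $E$ below is a control function in the sense of L. Veselý and L. Zajíček [14].

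**Lemma 5.1.** *Let $\dim X=\infty$. There are a Lipschitz map $\Psi:X\to Y$, a Lipschitz convex function $E$ on $X$, and points $y_k\to0$ such that:*

*(a) $\Psi(0)=0$, $\Psi(y_k)=(0,t_k)$, $E(0)=0$ and $E'(0,\cdot)=0$;*

*(b) $\langle\xi,\Psi(\cdot)\rangle+E$ is convex for every $\xi\in Y^*$ with $\|\xi\|\le1$;*

*(c) for each $u\in X$, the quotient $\lambda^{-1}(\Psi(x+\lambda u)-\Psi(x))$ tends to $(u,0)$ in norm as $x\to0$ and $\lambda\downarrow0$.*

**Proof.** Take a weak\* null sequence $(e_k^*)$ of unit vectors, and choose $e_k\in X$ with $\|e_k\|\le2$ and $\langle e_k^*,e_k\rangle=1$. After passing to a subsequence we may assume that $\langle e_j^*,e_k\rangle\le1/4$ for $j>k$. Put $l_k(x)=\langle e_k^*,x\rangle-t_k$ and
$$Q=\sup_kl_k,\qquad Q_k=\sup_{j:\,j\ne k}l_j,\qquad R=\sup_{i\ne j}(l_i+l_j),\qquad m_k=\max\{l_k-Q_k,0\}.$$
Since $l_k\to0$ pointwise, we have $0\le Q_k\le Q$, $0\le m_k\le Q$ and $0\le R\le2Q$. At each point at most one $m_k$ is nonzero.

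Clearly $Q(0)=0$. For fixed $u$ and $N$, the numbers $l_1(tu),\dots,l_N(tu)$ are negative for small $t>0$, and then
$$0\le Q(tu)\le t\sup_{k>N}|\langle e_k^*,u\rangle|.$$
Therefore $Q'(0,\cdot)=0$.

Next we claim that
$$R+m_k=\max\{R,2l_k\}.$$
Where $l_k>Q_k$, we have $R=l_k+Q_k$, and both sides equal $2l_k$. Elsewhere $2l_k\le l_k+Q_k\le R$, and both sides equal $R$.

It follows that for every sequence $\beta=(\beta_k)$ in $[0,1]$ the function
$$G_\beta=R+\sum_k\beta_km_k=\sup_k\big((1-\beta_k)R+\beta_k\max\{R,2l_k\}\big)$$
is convex and $2$-Lipschitz, with $0\le G_\beta\le2Q$. Let $G$ be the function corresponding to $\beta_k\equiv1/2$.

Put $y_k=2t_ke_k$. Then $l_k(y_k)=t_k$, while $l_j(y_k)\le t_k/2$ for $j>k$ and $l_j(y_k)\le4t_k-t_j\le0$ for $j<k$. Hence $Q(y_k)=t_k$ and $m_k(y_k)\ge t_k/2$. The vectors $w_k=y_k/m_k(y_k)$ thus satisfy $\|w_k\|\le8$. Define
$$T(x)=\sum_km_k(x)w_k,\qquad\Psi(x)=(x-T(x),\,Q(x)),\qquad E=16G+Q.$$
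We have $T(0)=0$, $T(y_k)=y_k$ and $0\le E\le33Q$. This proves (a).

For $p\in X^*$ with $\|p\|\le1$, put $\beta_k=\frac12-\frac1{16}\langle p,w_k\rangle\in[0,1]$. Then
$$-\langle p,T(\cdot)\rangle=16(G_\beta-G). \tag{7}$$
In particular, $T$ is Lipschitz. For $\xi=(p,\alpha)$ with $\|p\|\le1$ and $|\alpha|\le1$ we get
$$\langle\xi,\Psi(\cdot)\rangle+E=\langle p,\cdot\rangle+16G_\beta+(1+\alpha)Q,$$
which is convex. This proves (b).

By monotonicity of difference quotients, every convex function $g$ with $0\le g\le2Q$ satisfies
$$\lambda^{-1}|g(x+\lambda u)-g(x)|\le2\tau^{-1}\max\{Q(x+\tau u),Q(x-\tau u)\}\qquad(0<\lambda\le\tau).$$
Apply this to $Q$, $G$ and $G_\beta$, and take the supremum over $p$ in (7). We obtain
$$\big\|\lambda^{-1}(\Psi(x+\lambda u)-\Psi(x))-(u,0)\big\|\le66\,\tau^{-1}\max\{Q(x+\tau u),Q(x-\tau u)\}.$$
First take the upper limit as $x\to0$ and $\lambda\downarrow0$, and then let $\tau\downarrow0$. Since $Q'(0,\pm u)=0$, this gives (c). □

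**Proposition 5.2.** *Let $\dim X=\infty$ and $A,B\in\mathcal K$, and let $(c_k)$ be any sequence in $A-B$. Then (5) holds for some $(A,B)$-pair at $0$ consisting of Lipschitz convex functions on $X$.*

**Proof.** Apply Proposition 4.2 in $Y$ to the sets $A\times\{0\}$ and $B\times\{0\}$, the directions $d_k=(0,1)$, and the functionals $(c_k,0)$. Let $F_1,F_2$ be the resulting functions, let $N>0$ be a common Lipschitz constant, and put $F=F_1-F_2$. By Proposition 2.2, the Demyanov difference of the two sets is $\Delta\times\{0\}$. So $D_C^+F(0)(u,0)$ equals the right-hand side of (5).

Define
$$f_i=F_i\circ\Psi+NE.$$
Each $F_i$ is a supremum of affine functions with slopes of norm at most $N$. Hence $f_i$ is convex by Lemma 5.1(b). By parts (a) and (c) of that lemma,
$$f_i'(0,u)=F_i'(0,(u,0))=s_i(u),$$
so $(f_1,f_2)$ is an $(A,B)$-pair.

We have $f=F\circ\Psi$. By Lemma 5.1(c), as $x\to0$ and $\lambda\downarrow0$,
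$$\frac{f(x+\lambda u)-f(x)}\lambda=\frac{F(\Psi(x)+\lambda(u,0))-F(\Psi(x))}\lambda+o(1).$$
This gives the inequality $\le$ in (5).

Now take $x=y_k$ and sufficiently small $\lambda=\lambda_k\downarrow0$. By Proposition 4.2(a), the quotient on the right equals $\langle c_k,u\rangle$. Together with Proposition 2.2, this gives the reverse inequality. □

## 6. Description of all Clarke subdifferentials

For $A,B\in\mathcal K$ and $Z\subset S$ put
$$W(Z)=\bigcup_{d\in Z}\big(A(d)-B(d)\big).$$
If $Z$ is compact, then $W(Z)$ is weak\* compact. Indeed, it is the image under $(d,a,b)\mapsto a-b$ of the closed subset of $Z\times A\times B$ defined by $\langle a,d\rangle=s_A(d)$ and $\langle b,d\rangle=s_B(d)$.

**Theorem 6.1.** *Let $A,B,K\in\mathcal K$ and $x_0\in X$. Suppose that $X$ is separable or, more generally, that $K$ is weak\* metrizable.*

*1. For every compact set $Z\subset S$, possibly empty, the following are equivalent:*

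- *(i) $K=\partial_C^+(f_1-f_2)(x_0)$ for an $(A,B)$-pair whose difference is semiregular along every $d\in\Sigma\setminus Z$;*
- *(ii) the same holds with both $f_1$ and $f_2$ semiregular along every $d\in\Sigma\setminus Z$;*
- *(iii) $\Delta\subset K$ and $\operatorname{ext}K\subset\Delta\cup W(Z)$.*

*2. An $(A,B)$-pair with $\partial_C^+(f_1-f_2)(x_0)=K$ exists if and only if*
$$
\begin{aligned}
&\Delta\subset K\ \text{ and }\ \operatorname{ext}K\subset\Delta\cup W(S),&&\text{when }\dim X<\infty;\\
&\Delta\subset K\subset A-B,&&\text{when }\dim X=\infty.
\end{aligned}
$$

*The implication (i)⇒(iii) and the necessity in part 2 hold without separability or metrizability.*

**Proof.** We may take $x_0=0$. The implication (ii)⇒(i) was noted after Definition 3.2.

Assume (i). Then $\Delta\subset K$. By Lemma 3.3, whenever $s_K(u)>s_\Delta(u)$, the value $s_K(u)$ is attained on $K\cap W(Z)$. Comparing support functions, we obtain
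$$K=\overline{\mathrm{co}}\big(\Delta\cup(K\cap W(Z))\big). \tag{8}$$
The set $\Delta\cup(K\cap W(Z))$ is weak\* compact. By Milman's theorem [12, Theorem 3.25], a compact set whose closed convex hull is compact contains all extreme points of that hull. This gives (iii).

Assume (iii). The Krein–Milman theorem gives (8). If $K\cap W(Z)$ is empty, then $K=\Delta$, and the pair $(s_A,s_B)$ satisfies (ii). Otherwise, metrizability provides an at most countable weak\* dense subset of $K\cap W(Z)$. List it as a sequence $(c_k)$ in which each element occurs infinitely often. By (8), the right-hand side of (5) is then $s_K(u)$, and Proposition 4.2 gives (ii).

In finite dimension, part 2 is part 1 with $Z=S$. In infinite dimension, necessity is (1). For sufficiency, apply Proposition 5.2 to a sequence that lists a countable weak\* dense subset of $K$, each element infinitely often. □

The next theorem needs no separability.

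**Theorem 6.2.** *Let $X$ be any nonzero Banach space, and let $A,B\in\mathcal K$ and $x_0,u\in X$. Consider the equality*
$$D_C^+(f_1-f_2)(x_0)(u)=D_{MP}^+(f_1-f_2)(x_0)(u). \tag{9}$$

*1. Let $Z\subset S$ be arbitrary. Equality (9) holds for all $(A,B)$-pairs with $f_1,f_2$ semiregular along every $d\in\Sigma\setminus Z$ if and only if no element of $Z$ is critical for $u$.*

*2. Equality (9) holds for all $(A,B)$-pairs if and only if no element of $\Sigma$ is critical for $u$.*

*Consequently, the $C$-, $MP$- and $AL$-subdifferentials of the difference coincide for all $(A,B)$-pairs if and only if*
$$W(S)\subset\Delta\quad(\dim X<\infty),\qquad\qquad A-B=\Delta\quad(\dim X=\infty).$$

**Proof.** Sufficiency in both parts follows from Theorem 3.5.

Conversely, let $d$ be critical for $u$. Choose $c\in A(d)-B(d)$ with $\langle c,u\rangle>s_\Delta(u)$, and put $c_k\equiv c$. If $d\in S$, then Proposition 4.2, applied to the compact set $\{d\}$, gives a pair that violates (9) and is semiregular along every direction except $d$. If $d=0$, then Proposition 5.2 gives a pair that violates (9).

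The last assertion follows by letting $u$ vary and using (1). □

## 7. Examples

**Example 7.1.** Let $X=\mathbb R^2$ and $A=B=[-1,1]^2$. Then $\Delta=\{0\}$ and
$$W(S)=\big([-2,2]\times\{0\}\big)\cup\big(\{0\}\times[-2,2]\big).$$
By Theorem 6.1, the possible Clarke subdifferentials are exactly the sets
$$\operatorname{co}\{(\alpha_1,0),\,(-\alpha_2,0),\,(0,\alpha_3),\,(0,-\alpha_4)\},\qquad\alpha_j\in[0,2].$$
In particular, the unit disc never occurs, although it lies between $\Delta$ and $\operatorname{co}W(S)$.

If the same square is placed in $\mathbb R^3$, the third coordinate direction exposes all of it. Then every compact convex set $K$ with $0\in K\subset[-2,2]^2\times\{0\}$ occurs.

**Example 7.2.** On $\mathbb R^2$ consider
$$f_1(\xi,\eta)=|\xi|+\max\{\eta+2\xi^2,\,-\eta\},\qquad f_2(\xi,\eta)=2|\xi|.$$
At the origin, $A=[-1,1]^2$, $B=[-2,2]\times\{0\}$ and $h=|\eta|-|\xi|$, so $\Delta=[-1,1]^2$. The only critical directions are $(0,\pm1)$, and for them $A(d)-B(d)=[-3,3]\times\{\pm1\}$.

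The functions $f_1$ and $f$ have the same remainder,
$$\varphi=\max\{\eta+2\xi^2,\,-\eta\}-|\eta|.$$
We have $\partial\varphi/\partial\eta=2$ at the points $(t,-t^2/2)$, $t\ne0$. So neither $f_1$ nor $f$ is semiregular, and Theorems 5.2 and 5.3 of [9] do not apply. The upper bound $\operatorname{co}W(S)$ is also strictly larger than $\Delta$.

However, near the origin $\varphi$ equals $2\xi^2$ in a cone about $(0,1)$ and vanishes in a cone about $(0,-1)$. Theorem 3.5 therefore gives $\partial_C^+f(0)=[-1,1]^2$.

**Example 7.3.** Let $A=B$ be the closed unit ball of a Hilbert space. Then $\Delta=\{0\}$, and $A(d)=\{d\}$ for $d\in S$, so no unit direction is critical. In $\mathbb R^n$, every $(A,B)$-pair thus has $\partial_C^+f(x_0)=\{0\}$. In $\ell_2$, by Theorem 6.1, every closed convex set $K$ with $0\in K\subset2A$ occurs. Hence the direction $0$ cannot in general be omitted from Theorem 3.5.

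**Remark.** Metrizability of $K$ is used in Theorem 6.1 only to choose a countable dense set of subgradients. We do not know whether the sufficiency assertions of that theorem hold for all nonmetrizable $K$.
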